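# Numerical Stability of Minimum-Weight Encodings for Straggler-Optimal Distributed Matrix Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-weight encodings let an edge server distribute a sparse matrix product over $n$ devices, tolerate $s$ stragglers, and keep the tasks sparse. Das, Ramamoorthy, Love and Brinton gave a lower bound on the weight, together with cyclic job assignments that use independent random coefficients. We ask how much numerical stability minimum weight costs. First, for fixed $s\ge2$ and a fixed coefficient law with bounded density and finite logarithmic moment, the worst-case condition number of the cyclic schemes is exponential in $n$ with probability tending to one. In the matrix-matrix case, this is proved with the weights and one partition size fixed. Next, every real straggler-optimal matrix-vector scheme with worst-case condition number $\kappa$ can be re-encoded at exactly minimum weight with worst-case condition number at most $n^3\kappa^2$. The bound improves to $n^3\kappa$ when $n-s>s^2$, but the square cannot be removed in general. Finally, a different coefficient distribution gives the unchanged cyclic assignments of weight $\omega$, including the matrix-matrix ones, a worst-case condition number $n^{O(\omega)}$. At minimum weight this is $n^{O(s)}$.

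## I. Introduction

An edge server that offloads a large matrix product has to guard against slow devices, called stragglers. Coding provides this protection: each device works on a linear combination of submatrices, and the server solves a linear system formed from the first results to arrive. Coding also has two costs. Combining many submatrices destroys sparsity, and solving the system amplifies round-off errors.

Das et al. [1] address the first cost. They bound from below the number of submatrices that a device must combine, and give schemes that attain the bound. For the second cost they draw random coefficients several times and keep the best draw. Their evidence for stability consists of experiments with at most 42 devices.

The two goals could conflict. Suppose that device $j$ computes $(\mathbf A_j-2\mathbf A_{j-1})^T\mathbf x$. Each device combines only two submatrices, but substitution along the chain doubles the error at every step. Sparse systems create long chains of this kind, and the stragglers decide which chains the server must use. This raises our question: *does minimum weight force numerical instability?* We show that independent coefficients from a fixed law do cause exponential instability, and that minimum weight does not.

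**Organization:** Sec. II gives the model, the background and our contributions. Sec. III proves that independent coefficients are unstable. Sec. IV converts an arbitrary matrix-vector scheme to minimum weight, and Sec. V stabilizes the cyclic matrix-matrix scheme. Sec. VI concludes, and three proofs are deferred to the Appendix.

## II. Problem Formulation, Background and Summary of Contributions

### A. Problem Formulation

There are $k\ge2$ unknowns and $n=k+s$ devices, with $s\ge1$. In matrix-vector (MV) multiplication the unknowns are $\mathbf A_i^T\mathbf x$, where the $\mathbf A_i$ are block-columns of $\mathbf A$. In matrix-matrix (MM) multiplication they are $\mathbf A_i^T\mathbf B_j$, and $k=k_Ak_B$.

Device $u$ returns one combination of the unknowns. Its coefficients form row $g_u$ of the *encoding matrix* $G\in\mathbb R^{n\times k}$. In the MM case the device multiplies a combination of the $\mathbf A_i$ by a combination of the $\mathbf B_j$, so $g_u=\alpha_u\otimes\beta_u$. We write $G_S$ for the submatrix with row set $S$, and $\operatorname{cond}(\cdot)$ for the ratio of the extreme singular values.

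**Definition 1.** The *weight* of $G$ is the largest number of nonzero entries in a row. Its *worst-case condition number* is
$$\kappa_{worst}(G)=\max_{|S|=k}\operatorname{cond}(G_S).$$
The scheme is *straggler-optimal* if this is finite. In the MV case, a *re-encoding* of $G$ is a matrix $DGV$, with $D$ diagonal and both $D$ and $V$ invertible.

In a straggler-optimal scheme every unknown appears in at least $s+1$ devices. The weight is therefore at least [1, Prop. 1]
$$\hat\omega=\left\lceil \frac{k(s+1)}{n}\right\rceil ,$$
which equals $s+1$ exactly when $k>s^2$.

**The cyclic assignments of [1].** Identify the unknowns with the *cells* of $\Gamma=\mathbb Z_{k_1}\times\mathbb Z_{k_2}$. Put $\square=[0,a)\times[0,b)$ and $\omega=ab$. All intervals consist of integers. There are two kinds of devices:

- For each $y\in\Gamma$, the *regular* device $y$ has support $y-\square$.
- For $0\le t<s$, the *extra* device $t$ has support $(ta,\lfloor ta/k_1\rfloor b)+\square$.

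We call the parameters *admissible* if $s\le k$ and one of the following holds.

- **MV:** $(k_1,k_2,a,b)=(1,k,1,\hat\omega)$. Here we set $\alpha_u=1$.
- **MM:** $(k_1,k_2,a,b)=(k_A,k_B,\omega_A,\omega_B)$, where $k_A\le k_B$, $2\le a\le b$, $\omega\ge\hat\omega$, and $a,b$ are proper divisors of $k_A,k_B$, respectively.

Admissibility implies $\omega\ge(s+1)/2$. We use one further result of [1].

**Fact 1** ([1, Lemmas 1 and 2]). For admissible parameters, any $m\le k$ devices together involve at least $m$ unknowns.

Thus any $k$ devices can be matched perfectly to the cells, and every cell lies in at least $s+1-\omega$ extra devices.

### B. Existing Methods and Our Motivations

**Dense codes.** Polynomial codes [3] are straggler-optimal but exponentially ill-conditioned. Fahim and Cadambe [4] achieve $\kappa_{worst}=O(n^{2s})$, and Ramamoorthy and Tang [5] achieve $O(n^{s+5.5})$. Both constructions are dense.

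**Sparse codes.** The schemes of [1], [2] are proved invertible through Hall's theorem and the Schwartz–Zippel lemma, which give no bound on the condition number. Sparsest balanced generator matrices have also been studied over finite fields [6]–[8], where conditioning does not arise. We know of no earlier bound on $\kappa_{worst}$ for the schemes of [1], and no earlier comparison between minimum-weight and unrestricted encodings.

**Tools.** Exponential growth in random recurrences is known to make random triangular matrices ill-conditioned [9]; see [10] for banded Toeplitz matrices. Sec. III uses the same mechanism. Sec. IV uses the circuit imbalance measure [11], row equilibration [12], and averaging with squared-determinant weights as in volume sampling [13]. Its treatment of $k>s^2$ combines banded null-space bases [14] with maximum-volume pivoting [15].

*Table I. Proved behavior of $\kappa_{worst}$ for fixed $s\ge2$ and large $n$.*

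| Scheme | Task | Weight | $\kappa_{worst}$ |
|---|---|---|---|
| Orthogonal polynomials [4] | MV, MM | dense | $O(n^{2s})$ |
| Rotation embedding [5] | MV, MM | dense | $O(n^{s+5.5})$ |
| Cyclic [1], as in Theorem 1 | MV, MM | as in [1] | at least $e^{cn}$ |
| Corollary 1 | MV | $\hat\omega$ | $O(n^{s+5})$ |
| Theorem 3 | MV, MM | $\omega$, as in [1] | $n^{O(\omega)}$ |

### C. Summary of Contributions

- For fixed $s\ge2$, independent coefficients from a fixed law with bounded density and finite logarithmic moment make the cyclic schemes exponentially ill-conditioned (Theorem 1). In the MM case we keep $k_A,\omega_A,\omega_B$ fixed.
- Every straggler-optimal MV scheme has a re-encoding of weight exactly $\hat\omega$ that at most doubles $\log\kappa_{worst}$, up to an additive $3\log n$ (Theorem 2). This holds for all $k$ and $s$, including $s>k$. No doubling is needed when $k>s^2$, while an example with $k=s=7$ requires it (Proposition 1).
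- Every admissible cyclic assignment has coefficients with $\kappa_{worst}\le n^{O(\omega)}$ (Theorem 3). One random draw suffices, with no search over straggler sets.

## III. Instability of Independent Coefficients

We start with an elementary estimate, which is also used in Sec. V. A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 1.** Let $\xi_1,\dots,\xi_d$ be independent, with densities at most $\rho$. Let $P$ be multi-affine, and suppose the coefficient $c$ of $\xi_1\cdots\xi_d$ is nonzero. Then
$$\mathbb E|P|^{-1/2}\le |c|^{-1/2}(8\rho)^{d/2}.$$

*Proof.* For every real $t$,
$$\mathbb E|\xi_d-t|^{-1/2}\le2\rho\int_0^{1/(2\rho)}v^{-1/2}\,dv=\sqrt{8\rho}.$$
Write $P=P_1\xi_d+P_0$, integrate over $\xi_d$, and apply induction to $P_1$. ∎

Conditioning on the variables outside a maximal monomial shows that $\mathbb E|P|^{-1/2}<\infty$ for every nonzero multi-affine $P$.

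**Theorem 1.** Fix $s\ge2$ and a law with bounded density and $\mathbb E\log^+|\xi|<\infty$. Draw the coefficients of a cyclic assignment independently from this law. Let $k_2\to\infty$ through admissible values, in the MV case or in the MM case with $k_A,\omega_A,\omega_B$ fixed.

(i) There is a constant $c>0$ such that $\Pr(\kappa_{worst}\ge e^{cn})\to1$.

(ii) Consider the MV case with standard Gaussian coefficients, and fix $\eta>0$. Then $\kappa_{worst}\ge2^{(1-1/s-\eta)n}$, except with probability exponentially small in $n$.

*Proof.* For large $n$ the parameters $k_1,a,b$ are constant, with $b=s+1$ in the MV case.

**Part (i).** Place a regular device, with independent coefficients, at every cell of the infinite strip $\mathbb Z_{k_1}\times\mathbb Z$. A vector on the strip is a sequence of layers $z_j\in\mathbb R^{k_1}$. The devices of layer $j$ annihilate it when
$$\sum_{q=0}^{b-1}D_{j,q}C_j\,z_{j-q}=0. \tag{1}$$
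Here the cyclic band matrix $C_j$ holds their $\alpha$-coefficients, and the diagonal matrices $D_{j,q}$ hold their $\beta$-coefficients. These matrices are almost surely invertible.

Equation (1) therefore maps the state $(z_{j-b+1},\dots,z_{j-1})$ to the next state by a matrix $T_j\in GL_w(\mathbb R)$, where $w=k_1(b-1)$. The $T_j$ are i.i.d. The entries of $T_j^{\pm1}$ are polynomials in the coefficients divided by nonzero multi-affine polynomials. By Lemma 1, $\mathbb E\log^+\|T_j^{\pm1}\|<\infty$. The following claim is proved in Appendix A.

**Claim 1.** The Zariski closure of the semigroup generated by the support of $T_j$ contains $SL_w(\mathbb R)$.

Under these two conditions, the theorem of Gol'dsheid and Margulis [16] states that the $w$ Lyapunov exponents of the products of the $T_j$ are distinct. Suppose $w_-$ of them are negative and $w_+$ are positive. Then $w_-+w_+\ge w-1$.

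Fix $\lambda>0$ smaller than the modulus of every nonzero exponent. By Oseledets' theorem [17], almost surely a $w_-$-dimensional space of states decays at rate at least $\lambda$ in the forward direction. Likewise, a $w_+$-dimensional space decays at that rate in the backward direction.

Now drop the equations of devices $(0,0)$ and $(0,1)$. The remaining equations have a solution space of dimension $w+2$. Requiring decay in both directions imposes at most
$$(w-w_-)+(w-w_+)\le w+1$$
linear conditions. So almost surely there is a solution $z$ of unit norm with $\|z_j\|\le Ke^{-\lambda|j|}$, for some finite random $K$.

Couple the finite scheme to the strip by placing layer $0$ at position $\lfloor k_2/2\rfloor$, and truncate $z$ to $|j|\le k_2/4$. The extra devices lie in the first $sb$ layers, so they annihilate the truncated vector for large $k_2$. Apart from the two dropped devices, only $O(1)$ devices near the truncation points fail to annihilate it. Their coefficients are almost surely $e^{o(k_2)}$, by the moment assumption and the Borel–Cantelli lemma.

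Let the stragglers be the two dropped devices and $s-2$ extra devices. For large $k_2$, the surviving matrix then has $\sigma_{\min}(G_S)\le e^{-\lambda k_2/5}$. Its norm is at least that of the row of device $(0,2)$, a positive random variable that does not depend on $k_2$. Since $n=k_1k_2+s$, part (i) follows.

**Part (ii).** The extra devices involve only the first $m=s(s+1)$ unknowns. Set $z_j=0$ for $j<m$ and $z_m=1$. For $m<j<k$, choose $z_j$ so that regular device $j$ annihilates $z$.

Let the stragglers be the regular devices $0,\dots,s-1$, whose supports wrap around. Then $G_Sz$ has one nonzero entry, and that entry is an entry of $G_S$. Hence $\kappa_{worst}\ge\|z\|$.

Put $r_j^2=z_{j-s+1}^2+\dots+z_j^2$. Given the past, $z_j/r_{j-1}$ is a ratio of independent standard Gaussians. So $z_j=\xi_jr_{j-1}$ with i.i.d. standard Cauchy variables $\xi_j$. For $2\le l\le s$, adding $z_{j+l}^2$ multiplies $z_{j+1}^2+\dots+z_{j+l-1}^2$ by at least $1+\xi_{j+l}^2$. Therefore
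$$r_{j+s}\ge r_j\,|\xi_{j+1}|\prod_{l=2}^s\sqrt{1+\xi_{j+l}^2}.$$

We have $\mathbb E\log_2|\xi|=0$ and $\mathbb E\log_2\sqrt{1+\xi^2}=1$. Thus $\log_2\kappa_{worst}$ is at least a sum of $\lfloor(k-m-1)/s\rfloor$ i.i.d. variables of mean $s-1$. Their moment generating function is finite near zero, and Chernoff's bound completes the proof. ∎

**Example 1.** For $n=200$ and $s=4$, the last argument gives $\mathbb E\log_2\kappa_{worst}\ge129$. Double precision carries 53 bits. Theorem 1 is consistent with the small experiments in [1], but it shows that they do not extrapolate. Keeping the best of a fixed number of draws does not help.

## IV. Proposed Matrix-Vector Multiplication Approach

We start from any straggler-optimal $G$ and change the basis of its column space. Let $\chi(G)$ be the largest ratio $|\det G_{S'}/\det G_S|$ over $k$-sets $S,S'$ that differ in one element. This is the circuit imbalance measure [11], and it depends only on the column space.

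**Lemma 2.** (i) If $D$ scales the rows of $G$ to unit length, then $\chi(DG)\le\kappa_{worst}(G)$.

(ii) For every invertible $V$, $\kappa_{worst}(GV)\le n\,\chi(G)\operatorname{cond}(GV)$.

*Proof.* (i) Let $v$ be a unit normal to a set $Z$ of $k-1$ rows, and let $S=Z\cup\{u\}$ with $u\notin Z$. Then
$$\|g_u\|\ge|\langle g_u,v\rangle|=\|G_Sv\|\ge\frac{\|G_S\|}{\kappa_{worst}}\ge\frac{\|g_u\|}{\kappa_{worst}}.$$
Each ratio defining $\chi(DG)$ is a quotient of two numbers $|\langle g_u,v\rangle|/\|g_u\|$ with the same $v$.

(ii) By Cramer's rule, the entries of $GG_S^{-1}$ have modulus at most $\chi(G)$. Hence $\|GVz\|\le n\chi(G)\|G_SVz\|$ for every $z$. Also $\|G_SV\|\le\|GV\|$. ∎

It therefore suffices to find one well-conditioned sparse basis of the column space.

### A. A Basis of Minimum Weight

**Lemma 3.** The column space of $G$ has a basis matrix $G'$ of weight $\hat\omega$ with $\operatorname{cond}(G')\le k\sqrt n\,\chi(G)$.

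*Proof.* Write $\chi=\chi(G)$. Let $Q$ be an orthonormal basis matrix of the column space, with rows $q_1,\dots,q_n$. For a $(k-1)$-set $Z$ of devices, define $v_Z\in\mathbb R^k$ by
$$\langle v_Z,z\rangle=\det\begin{pmatrix}Q_Z\\ z^T\end{pmatrix}.$$
The vector $Qv_Z$ vanishes on $Z$. We will choose $k$ such vectors by averaging.

*Step 1: the zero counts.* The *degree vector* of a tuple of sets records how many of the sets contain each device. Take $k-1$ consecutive intervals of length $k$ around $\mathbb Z_n$, and let $d$ be their degree vector. Its entries differ by at most one, and $d_u\ge\lfloor k(k-1)/n\rfloor=k-\hat\omega$.

For a tuple $\mathbf Z=(Z_1,\dots,Z_k)$, let $V_{\mathbf Z}$ have columns $v_{Z_1},\dots,v_{Z_k}$. If $\mathbf Z$ has degree vector $d$, then $QV_{\mathbf Z}$ has weight at most $\hat\omega$.

*Step 2: two generating functions.* Introduce variables $t_1,\dots,t_n$, and put
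$$M=\sum_ut_uq_uq_u^T,\qquad P=\det M=\sum_{|S|=k}(\det Q_S)^2\,t^S .$$
Differentiating the Cauchy–Binet expansion of $\det(M+\tau zz^T)$ at $\tau=0$ gives
$$\operatorname{adj}M=\sum_Zt^Zv_Zv_Z^T.$$

Let $\gamma_j$ be the Gram determinant of the columns of $V_{\mathbf Z}$ other than the $j$-th. Set $N_{\mathbf Z}=\sum_j\|v_{Z_j}\|^2\gamma_j$ and $t^{\mathbf Z}=\prod_jt^{Z_j}$. We apply Cauchy–Binet again, together with $\det\operatorname{adj}M=P^{k-1}$ and $\operatorname{adj}\operatorname{adj}M=P^{k-2}M$:
$$\sum_{\mathbf Z}t^{\mathbf Z}(\det V_{\mathbf Z})^2=k!\,P^{k-1}, \tag{2}$$
$$\sum_{\mathbf Z}t^{\mathbf Z}N_{\mathbf Z}=k!\,\operatorname{tr}(\operatorname{adj}M)\,P^{k-2}\operatorname{tr}M=\frac{k!}{k-1}\sum_{i,j}\|q_i\|^2\,t_i\,\partial_j\big(P^{k-1}\big). \tag{3}$$
The last equality uses $\operatorname{tr}\operatorname{adj}M=\sum_j\partial_jP$, which holds because $\sum_jq_jq_j^T=I$.

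*Step 3: neighboring coefficients.* Let $c(d')$ be the coefficient of $t^{d'}$ in $P^{k-1}$. It is the total mass of the tuples $(S_1,\dots,S_{k-1})$ with degree vector $d'$, where a tuple has mass $\prod_l(\det Q_{S_l})^2$. The intervals of Step 1 show that $c(d)>0$. We claim that for all $i,j$,
$$c(d-e_i+e_j)\le\chi^2c(d). \tag{4}$$

This is clear for $i=j$. Otherwise, take a tuple with degree vector $d-e_i+e_j$. Suppose $p$ of its sets contain $j$ but not $i$, and $p'$ contain $i$ but not $j$. Then $p-p'=d_j-d_i+2\ge1$.

Replacing $j$ by $i$ in one of those $p$ sets gives a tuple with degree vector $d$, and reduces the mass by a factor of at most $\chi^2$. Each tuple so obtained has $p'+1\le p$ preimages, all with the same value of $p$. Dividing each original mass equally among its $p$ images proves (4).

*Step 4: averaging.* The polynomial $P^{k-1}$ has degree at most $k-1$ in each variable, and $\sum_i\|q_i\|^2=k$. By (4), the coefficient of $t^d$ in (3) is at most $k!\,kn\chi^2c(d)$. The coefficient of $t^d$ in (2) is $k!\,c(d)>0$. Hence some $\mathbf Z$ with degree vector $d$ satisfies
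$$\det V_{\mathbf Z}\ne0,\qquad N_{\mathbf Z}\le kn\chi^2(\det V_{\mathbf Z})^2.$$

Let $V$ be $V_{\mathbf Z}$ with its columns normalized. Then $\|V\|\le\sqrt k$ and
$$\|V^{-1}\|_F^2=\frac{N_{\mathbf Z}}{(\det V_{\mathbf Z})^2}\le kn\chi^2 .$$
Take $G'=QV$. ∎

### B. A Better Basis for Few Stragglers

**Lemma 4.** The column space of $G$ has a basis matrix $G'$ of weight at most $s+1$ with $\operatorname{cond}(G')\le k(s+1)$.

*Proof.* Let $H\in\mathbb R^{s\times n}$ have the column space of $G$ as its kernel. Any $s$ columns of $H$ are independent.

Partition the devices greedily into groups $S_1,\dots,S_m$. While more than $s$ devices remain, the next group consists of $s$ remaining devices whose columns have the largest absolute determinant. The last group takes the rest. Let $H_l$ consist of the columns in $S_l$. For $l<r$, Cramer's rule shows that the entries of $H_l^{-1}H_r$ have modulus at most one.

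For $z=(z_2,\dots,z_m)$ with $z_l\in\mathbb R^{S_l}$, set $z_1=0$ and define $y=G'z$ by
$$y_l=z_l-H_l^{-1}H_{l+1}z_{l+1}\quad(l<m),\qquad y_m=z_m .$$
The sum $Hy=\sum_lH_ly_l$ telescopes to zero. Every row and column of $G'$ has at most $s+1$ nonzero entries, each of modulus at most one. So $\|G'\|\le s+1$.

Conversely, $z_l=y_l+\sum_{r>l}H_l^{-1}H_ry_r$. Thus $z$ is obtained from $(y_2,\dots,y_m)$ by a $k\times k$ matrix whose entries have modulus at most one, and $\|z\|\le k\|y\|$. ∎

### C. Numerical Stability Guarantee

**Theorem 2.** Let $G\in\mathbb R^{n\times k}$ be straggler-optimal. There is an invertible $V$ such that $GV$ has weight $\hat\omega$ and
$$\kappa_{worst}(GV)\le\begin{cases}n^3\chi(G)^2&\text{for all }k,s,\\ n^3\chi(G)&\text{if }k>s^2.\end{cases}$$
Moreover, $G$ has a re-encoding of weight $\hat\omega$ that satisfies the same bounds with $\kappa_{worst}(G)$ in place of $\chi(G)$.

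*Proof.* Combine Lemma 2(ii) with Lemma 3, or with Lemma 4 when $\hat\omega=s+1$. For the last statement, first normalize the rows and use Lemma 2(i). ∎

The theorem applies in particular to the best dense code, whatever its condition number is. Any improvement to dense MV codes of this form therefore carries over to minimum weight.

**Corollary 1.** For all $k$ and $s$, some MV scheme of weight $\hat\omega$ has $\kappa_{worst}\le n^7\binom ns^2$. If $k>s^2$, some such scheme has $\kappa_{worst}\le n^5\binom ns$.

*Proof.* For a standard Gaussian $G$, each of the $ks\binom ns$ determinant ratios defining $\chi$ is standard Cauchy. A union bound gives $\chi(G)\le ks\binom ns$ with probability at least $1-2/\pi$. Apply Theorem 2. ∎

The square in Theorem 2 is necessary for re-encoding, as we prove in Appendix B.

**Proposition 1.** For $k=s=7$, there are matrices $G_\varepsilon$ with $\kappa_{worst}(G_\varepsilon)=O(\varepsilon^{-1})$ as $\varepsilon\to0$ such that every re-encoding of weight $\hat\omega=4$ has $\kappa_{worst}=\Omega(\varepsilon^{-2})$.

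## V. Proposed Matrix-Matrix Multiplication Approach

A change of basis destroys the form $\alpha_u\otimes\beta_u$, so the MM case needs a different method. We keep the cyclic assignment and perturb a matrix with entries in $\{0,\pm1\}$, along whose chains errors are never multiplied. The construction also covers the MV assignment.

### A. Choice of Coefficients

Some cells $y=(y_1,y_2)$, with $0\le y_i<k_i$, receive a *parent* $p(y)$ in the support of device $y$. Cells without a parent are *roots*.

- **MV.** Put $p(y)=y-(0,b-1)$ if $y_2\ge b-1$.
- **Small MM**, meaning $k_1<4a$ and $k_2<4b$. Every cell is a root. Here $k\le9\omega$.
- **Large MM.** After exchanging the coordinates if necessary, assume $k_1\ge4a$. Call $[0,4a)\times\mathbb Z_{k_2}$ the *spine*. Outside the spine, put $p(y)=y-(a-1,0)$. In the spine, put $p(y)=y-(0,b-1)$ if $y_2\ge b-1$.

Passing to a parent decreases a coordinate, so the parent relation is a forest.

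> **Algorithm 1: Coefficients for a cyclic assignment**
>
> 1. Give regular device $y$ the initial row $e_y-e_{p(y)}$, or $e_y$ if $y$ is a root. Write it as $\alpha_y^0\otimes\beta_y^0$, where one factor is a standard unit vector and the other is a standard unit vector or a difference of two. This is possible because $y$ and $p(y)$ differ in one coordinate.
> 2. Give each extra device $\alpha^0_u=\beta^0_u=0$.
> 3. Add an independent uniform variable on $[-\varepsilon,\varepsilon]$, with $\varepsilon=1/(3n^2)$, to every entry of $\alpha_u^0$ and $\beta_u^0$ that the assignment allows to be nonzero.
>
> In the MV case, $\alpha_u=1$ throughout and only $\beta_u$ is perturbed.

### B. Structure of the Job Assignment

Draw an arc $x\to y$ whenever $y\ne x$ and $y\in x+\square$, that is, whenever cell $x\neq y$ lies in the support of device $y$. Call the arc *free* if $x=p(y)$. The next claim is proved in Appendix C.

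**Claim 2.** In the MV and large MM cases, suppose $y\notin x+\square$. Then there are $\omega-1$ internally disjoint paths from $x$ to $y$ that together contain at most $40\omega$ non-free arcs, not counting their last arcs.

Matching regular device $y$ to the cell $y$ or $p(y)$ has *cost* zero. Matching a device to any other cell in its support has cost one. The following lemma is a quantitative form of Fact 1.

**Lemma 5.** Any $k$ devices have a perfect matching to the cells of cost at most $44\omega$.

*Proof.* A perfect matching exists by Fact 1. In the small MM case its cost is at most $k\le9\omega$, so consider the other cases.

Let $R$ be the minimum cost. By Egerváry's theorem [18], there are integer functions $\phi$ on the cells and $\psi$ on the $k$ chosen devices such that
$$\phi(x)-\psi(u)\le\operatorname{cost}(u,x)\ \text{ for every allowed pair},\qquad R=\sum_x\phi(x)-\sum_u\psi(u).$$
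For an integer $h$, put $J_h=\{\phi\ge h\}$, $U_h=\{\psi\ge h\}$ and $\delta_h=|J_h|-|U_h|$. Then $R=\sum_h\delta_h$.

Let $E_h$ be the set of cells outside $J_h$ that receive an arc from $J_{h+1}$ or a free arc from $J_h$. Let $\nu_h$ be the number of extra devices whose supports meet $J_{h+1}$. Except for stragglers, these extra devices and the regular devices indexed by $J_h\cup E_h$ all belong to $U_h$. Hence
$$\delta_h\le s-\nu_h-|E_h|. \tag{5}$$

Let $h_0=\max\phi$, and let $h_1\le h_0$ be the largest integer with $J_{h_1}+\square=\Gamma$. For $h>h_0$ we have $J_h=\emptyset$, so $\delta_h\le0$. The set $J_{h_1}$ meets every translate of $\square$. So for $h<h_1$ we have $\nu_h=s$, and again $\delta_h\le0$. The levels $h_0$ and $h_1$ contribute at most $2s$ in total.

It remains to treat $h_1<h<h_0$. Here $J_{h+1}$ is nonempty, so $\nu_h\ge s+1-\omega$, and (5) gives
$$\delta_h\le\omega-1-|E_h|.$$
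Choose $x\in J_{h_0}$ and $y\notin J_{h_1+1}+\square$, and take the paths of Claim 2.

Each path starts in $J_h$, and its penultimate vertex lies outside $J_h$. Its first vertex outside $J_h$ is therefore internal. That vertex belongs to $E_h$, unless it is entered by a non-free arc whose tail has $\phi=h$. Since the paths are internally disjoint, $\delta_h$ is at most the number of such arcs.

Each arc is counted for at most one $h$. Thus $R\le2s+40\omega\le44\omega$. ∎

### C. Numerical Stability Guarantee

**Theorem 3.** For any admissible cyclic assignment and any $0<\delta<1$, Algorithm 1 gives, with probability at least $1-\delta$,
$$\kappa_{worst}\le6k^2\,\delta^{-2}\binom ns^2(12n^2)^{88\omega}=\delta^{-2}n^{O(\omega)} .$$
In particular, the bound is $\delta^{-2}n^{O(s)}$ when $\omega=\hat\omega$.

*Proof.* Fix $S$. The determinant of $G_S$ and its cofactors are multi-affine polynomials in at most $n^2$ perturbation variables.

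Each of their coefficients is either zero or, up to sign, a minor of a matrix obtained by replacing some of the $\alpha_u^0,\beta_u^0$ by standard unit vectors. Every row of such a matrix is zero, a standard unit vector, or a difference of two. These matrices are totally unimodular, so all coefficients lie in $\{0,\pm1\}$. Consequently every cofactor has modulus at most $(1+\varepsilon)^{n^2}<3/2$.

Take the matching of Lemma 5. For each device matched at cost one to a cell $(i,j)$, select the variables that perturb its entries $\alpha(i)$ and $\beta(j)$. In the MV case select only the latter. Let $I$ be the set of selected variables, so $|I|\le88\omega$.

The coefficient of their product in $\det G_S$ is, up to sign, the minor of the initial matrix on the pairs matched at cost zero. The nonzero entries of the initial matrix form a bipartite forest, and a forest has at most one perfect matching. So this minor is $\pm1$.

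Condition on the variables outside $I$. The coefficient of the product of the variables in $I$ then has modulus at least
$$1-\big((1+\varepsilon)^{n^2}-1\big)>\tfrac12 .$$
Lemma 1, with $\rho=1/(2\varepsilon)$, gives
$$\mathbb E|\det G_S|^{-1/2}\le\sqrt2\,(12n^2)^{44\omega}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ every $S$ satisfies
$$|\det G_S|^{-1}\le2\delta^{-2}\binom ns^2(12n^2)^{88\omega}.$$
Finally, $\|G_S\|\le2k$ and $\|G_S^{-1}\|\le\frac32k\,|\det G_S|^{-1}$. ∎

**Example 2.** Take $s=3$, $k_A=4$ and $\omega_A=\omega_B=2$, and let $k_B$ grow through even values. The weight is $\hat\omega=4$. With probability tending to one, independent Gaussian coefficients make $\kappa_{worst}$ exponential in $n$, while Algorithm 1 makes it polynomial. Every device combines the same submatrices in both schemes.

**Remark 1.** The constant in the exponent of Theorem 3 is large. The theorem establishes the growth rate, and we do not claim an improvement at the sizes tested in [1]. Likewise, Lemma 3 is an existence result and does not supply an efficient algorithm.

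## VI. Conclusion

The cyclic minimum-weight schemes become exponentially ill-conditioned in the regimes of Theorem 1, and the cause is the choice of coefficients. In matrix-vector multiplication, minimum weight at most doubles the number of bits lost in decoding, up to $O(\log n)$. On the admissible matrix-matrix assignments of minimum weight, a loss of $O(s\log n)$ bits is achievable. This is the same order as the dense guarantees of [4], [5].

Two questions remain. One is whether the matrix-matrix exponent can be reduced to $s+O(1)$. The other is whether every assignment with the property in Fact 1 admits coefficients with $\kappa_{worst}\le n^{f(s)}$ for some function $f$.

## Appendix

### A. Proof of Claim 1

Let $\mathcal H$ be the Zariski closure in $GL_w(\mathbb R)$. As the closure of a semigroup, it is a group. The transfer matrix is a rational function of coefficients that have a joint density. Hence $\mathcal H$ contains the transfer matrix of every coefficient choice for which $C,D_0,D_{b-1}$ are invertible.

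First take $C=I$. This gives all direct sums of $k_1$ invertible companion matrices of order $b-1$, one for each first coordinate. Quotients of two companion matrices give every invertible matrix that differs from the identity only in its last row. The cyclic shift is also a companion matrix. Together these generate $GL_{b-1}(\mathbb R)$, so $\mathcal H$ contains $GL_{b-1}(\mathbb R)^{k_1}$. This settles the case $k_1=1$.

Otherwise $a\ge2$, and we may take $C=I+tE_{i,i-1}$, where $E_{i,i-1}$ is a matrix unit. Take $D_0=I$ and $D_{b-1}=-D$, where $D$ has distinct nonzero diagonal entries $d_l$. Set the other $D_q$ to zero. The new layer is the oldest layer multiplied by
$$C^{-1}DC=D+t(d_i-d_{i-1})E_{i,i-1}.$$
Dividing by the transfer matrix with $t=0$ gives every elementary matrix in position $(i,i-1)$ of the last layer.

The positions of the elementary matrices found so far form a strongly connected digraph on the $w$ coordinates. Taking commutators yields all elementary matrices, and these generate $SL_w(\mathbb R)$. ∎

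### B. Proof of Proposition 1

Let $I=\{1,2,3\}$. Let $F_t$ have rows $f_1=e_1$, $f_2=e_2$, $f_3=e_1+e_2+te_3$, and eleven fixed generic rows. As $t\to0$, a maximal minor has order $t$ if its row set contains $I$, and order one otherwise.

Put $t=\varepsilon^2$. Obtain $G_\varepsilon$ from $F_t$ by dividing the rows in $I$ by $\varepsilon$ and multiplying the first two columns by $\varepsilon$. Its entries are bounded. A maximal submatrix that meets $I$ has determinant of order at least $\varepsilon$. One that avoids $I$ is a fixed invertible matrix with two columns scaled by $\varepsilon$. So $\kappa_{worst}(G_\varepsilon)=O(\varepsilon^{-1})$.

Up to row and column scaling, a re-encoding of weight 4 is $F'=F_tV$, where $V$ has unit columns $v_1,\dots,v_7$. Each column of $F'$ has at least 8 nonzero entries, and there are at most $14\cdot4=56$ in total. Thus every row has exactly 4, and every $v_j$ is normal to exactly six rows.

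Call a column *narrow* if it has at most one nonzero entry in the rows $I$, and *wide* otherwise. If $p$ columns are narrow, then $12\le p+3(7-p)$, so $p\le4$. Some row $u\in I$ therefore has nonzero entries in a set $J$ of three wide columns. For $j\in J$, the six zeros of column $j$ together with $u$ do not contain $I$. Hence $|F'_{uj}|=\Omega(1)$.

Now consider the sets $Z$ of six rows with $Z\cap I=I\setminus\{u\}$. As $t\to0$, their unit normals $v_Z$ converge to a spanning set of the five-dimensional space $\operatorname{span}(e_3,\dots,e_7)$. By compactness, one of them is at distance $\Omega(1)$ from the span of the four vectors $v_j$ with $j\notin J$, uniformly in $V$. In its expansion $v_Z=\sum_j\lambda_jv_j$, some $j\in J$ has $|\lambda_j|=\Omega(1)$.

Let $S=Z\cup\{u\}$. Since $S\supset I$, we have $\langle f_u,v_Z\rangle=O(t)$. Therefore
$$\big|F'_{uj}\big|\,\big|(F_S'^{-1})_{ju}\big|=\frac{|F'_{uj}|\,|\lambda_j|}{|\langle f_u,v_Z\rangle|}=\Omega(1/t).$$
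This product is unchanged by row and column scaling, and it is a lower bound on the condition number. ∎

### C. Proof of Claim 2

**MV case.** Write $y=x+\Delta$ with $b\le\Delta<k$. Split the offsets $1,\dots,\Delta-1$ into residue classes modulo $b-1$. Each class gives a path from $x$ to $y$. Apart from the last arcs, only the $b-1$ first arcs and the at most $b-1$ arcs into roots can be non-free.

**Large MM case.** We use only $a,b\ge2$, $k_1\ge4a$ and $k_2\ge2b$. Let $T$ be the union of the roots and the four sets
$$x+[0,3a)\times[0,3b),\qquad y-\square,$$
$$[0,5a)\times\big(x_2+[0,3b)\big),\qquad [0,5a)\times\big(y_2-[0,2b)\big).$$
Then $|T|\le40\omega$. Keep only the arcs that are free or end in $T$.

We show that $y$ remains reachable from $x$ after deleting any set $E$ of at most $\omega-2$ other vertices. Menger's theorem [18] then gives $\omega-1$ internally disjoint paths. Each internal vertex is entered only once, so the claim follows.

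*Leaving $x$.* For each $(r,q)\in\square\setminus\{0\}$, form a path as follows.

- If $r\ge1$, go to $x+(r,q)$.
- If $r=0$, go to $x+(0,q)$ and then to $x+(1,q+b-1)$.

Then take steps $(a-1,0)$ for as long as the first offset from $x$ stays below $k_1$. These $\omega-1$ paths share only $x$. All their arcs have been kept, since a step $(a-1,0)$ is free unless it ends in the spine. One of the paths avoids $E$.

Let $L$ be the horizontal part of that path. Its second coordinate is some $j\in x_2+[0,2b-2]$. Its first offsets begin at most at $a-1$ and end at least at $k_1-a+1$. So for every $i\notin x_1+[1,a-2]$, it contains a cell $(i',j)$ with $i-i'\in[0,a)$.

*Entering $y$.* The reflected construction gives a path into $y$ that avoids $E$ and uses kept arcs. Its horizontal part $L'$ has second coordinate $j'\in y_2-[0,2b-2]$. For every $i\notin y_1-[1,a-2]$, it contains a cell $(i'',j')$ with $i''-i\in[0,a)$.

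*Joining $L$ to $L'$.* Let $\Delta\in[0,k_2)$ be congruent to $j'-j$.

*Case 1: $\Delta<b$.* The first two cells of $L$ are $a-1$ apart, so one of them has first coordinate outside $y_1-[1,a-2]$. That cell lies on $L'$ or has an arc to $L'$. The arc ends in $x+[0,3a)\times[0,3b)\subset T$.

*Case 2: $\Delta\ge b$.* At least $2a$ values $i\in[0,4a)$ lie outside both excluded intervals. For each such $i$, split the cells $(i,j),\dots,(i,j+\Delta)$ into $b-1$ paths with steps $(0,b-1)$. These steps are free or end at roots. We obtain at least $2a(b-1)\ge\omega$ disjoint paths, so one avoids $E$.

The first cell of that path lies on $L$ or receives an arc from $L$. Its last cell lies on $L'$ or sends an arc to $L'$. Both arcs end in $T$. Hence $y$ is reachable from $x$. ∎
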